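# HOW MANY INPUTS CAN A CUMULANT MATRIX REVEAL? THE LIMIT OF LINEAR MATRIX METHODS IN BLIND IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algebraic methods for the blind identification of a Moving Average (MA) system usually start from a matrix that is linear in the output cumulants and whose rank is proportional to the number of inputs. We determine how many inputs such a matrix can reveal when its size and structure are arbitrary and all time lags may be used. For independent white inputs, $I$ outputs, filter length $L$ and cumulant order $d\ge3$, the answer is $\min\{(IL)^{d/2}/L,\ (IL)^{\lfloor d/2\rfloor}\}$, up to factors depending only on $d$. For even $d$ we find the limit within a factor $1+2d/I$. For $d=4$ the extreme lags alone reveal $I^2L-I(I-1)/2$ inputs, and all other lags together add at most $4IL$.

## 1. INTRODUCTION

De Lathauwer [3] observed that a small part of the fourth-order output cumulant of an MA system has a Canonical Decomposition with one term per input. This led to an algebraic method for a number of inputs of order $I^2L$. The method first reads the number of inputs from the rank of a matrix and then looks for the filters in its column space. The algorithms in [4, 11, 13] also start from a rank-revealing matrix.

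As noted in [3], most time lags remain unused. There are of order $I^4L^3$ fourth-order cumulants, so a parameter count leaves room for about $I^3L^2$ inputs. One may therefore ask whether a better matrix, built from all lags, reaches further, and what happens at other orders.

For unstructured tensors, such limits are known as barriers for rank methods. The bounds of Efremenko, Garg, Oliveira and Wigderson [6], refined in [7], apply to our problem if time invariance is ignored, and give $O((IL)^{\lfloor d/2\rfloor})$. Their geometric form is the cactus barrier [2]. For $n\times n\times n$ tensors, Lovitz [12] recently lowered the barrier to $2n-1$, which asymptotically matches the algorithm of [11].

In this paper we determine the order of the limit for MA systems, for every $d\geq 3$. Time invariance lowers the general bound by a factor $L$ when $d$ is even, and by a factor $\sqrt{L/I}$ when $d$ is odd and $L\ge I$. Explicit matrices attain both orders. In particular, the matrix of [3] is optimal up to a relative error $O(1/I)$.

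Section 2 defines the class of methods. Section 3 treats even orders. Section 4 treats odd orders and contains the main new argument. Section 5 discusses the consequences for blind identification, and Section 6 concludes.

The signals are real, but the matrices may be complex. A property is *generic* if it holds outside a proper algebraic subset.

## 2. CUMULANT MATRICES AND BLIND IDENTIFICATION

Consider the model
$$Y(t)=\sum_{l=0}^{L-1}\mathbf H(l)X(t-l)+W(t),$$
with $I$ outputs and $J$ inputs. The inputs are mutually independent i.i.d. sequences with nonzero $d$th-order cumulants $\kappa_1,\dots,\kappa_J$, where $d\ge3$. The noise $W$ is Gaussian and independent of $X$.

Each input passes through a *filter* $h=(h(0),\dots,h(L-1))$ with $h(t)\in\mathbb R^I$. We regard its $n=IL$ entries $h_i(t)$ as variables and call $t$ the *tap* of $h_i(t)$. Variables with a tap outside $[0,L)$ are evaluated as zero. Let $\sigma$ raise every tap of a monomial by one. For $m=h_{i_1}(\tau_1)\cdots h_{i_d}(\tau_d)$ we have
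$$\mathrm{Cum}[y_{i_1}(t+\tau_1),\dots,y_{i_d}(t+\tau_d)]=\sum_{j=1}^J\kappa_j\,c_m(h^{(j)}),\qquad c_m=\sum_{u\in\mathbb Z}\sigma^um, \tag{1}$$
where $h^{(j)}$ is the filter of input $j$.

Call a form (a homogeneous polynomial) $F$ *stationary* if $F(g,0)=F(0,g)$ for all filters $g$ of length $L-1$. Equivalently, $m$ and $\sigma m$ have the same coefficient whenever both have their taps in $[0,L)$. Call a monomial with taps in $[0,L)$ *anchored* if its first tap is 0. The forms $c_m$ with $m$ anchored are a basis of the stationary forms.

Write
$$b_k(p)=\binom{p+k-1}{k},\qquad B_k=b_k(n),\qquad N_k=b_k(n)-b_k(n-I).$$
There are $B_k$ monomials of degree $k$, and $N_k$ of them are anchored. The number with first tap $t$ does not increase with $t$. Hence
$$\frac IkB_{k-1}\le\frac{B_k}{L}\le N_k\le IB_{k-1}. \tag{2}$$

A *cumulant matrix* is a matrix $\mathbf T$, of any size, whose entries are fixed linear combinations of the cumulants (1). It corresponds to a matrix $\mathbf M(h)$ of stationary forms of degree $d$, through
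$$\mathbf T=\sum_{j=1}^J\kappa_j\,\mathbf M(h^{(j)}). \tag{3}$$

By the rank of a matrix of forms we mean its maximal rank. This rank is attained generically, and it is the same for real and complex arguments. If $\mathbf M$ has rank $r\ge1$, then
$$J\ge\operatorname{rank}\mathbf T/r. \tag{4}$$
We say that $\mathbf M$ *counts $J$ inputs* if equality holds for generic filters. The quantity of interest is
$$\Lambda_d(I,L)=\sup\ \operatorname{rank}\mathbf T/r,$$
taken over all nonzero $\mathbf M$ and all systems, with any number of inputs. No cumulant matrix counts more than $\Lambda_d$ inputs, or certifies more than that number by (4).

## 3. CUMULANTS OF EVEN ORDER

A *row compression of cost $c$* replaces $\mathbf M$ by $\mathbf\Pi\mathbf M$, where $\mathbf\Pi$ is a constant matrix with a kernel of dimension $c$. We say that this kernel is *killed*. Column compressions are defined likewise, and the costs of successive compressions are added. Compressions preserve stationarity and do not increase the rank. By (3),
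$$\text{if }\mathbf M\text{ can be compressed to zero at total cost }c,\text{ then }\operatorname{rank}\mathbf T\le c. \tag{5}$$

The *coefficient space* of a set of vectors of forms is the span of the constant vectors that multiply their monomials. Killing it annihilates these vectors.

Part (a) of the following lemma is the Taylor expansion argument of [6, 7]. Part (b) is a one-sided variant.

**Lemma 1.** Let $\mathbf F$ be a matrix of forms of degree $e\ge1$ in at most $n$ variables. Suppose that its rank $r$ is attained at $x_0$, and let $k\ge1$.

(a) After a compression of cost at most $2rB_{k-1}$,
$$\mathbf F=\sum_{a=k}^{e-k}\mathbf U_a\mathbf V_{e-a}.$$
Here $\mathbf U_a$ has $r$ columns, $\mathbf V_a$ has $r$ rows, and their entries are forms of degree $a$. In particular, $\mathbf F$ becomes zero if $e<2k$.

(b) If $e=k$, there is a row compression $\mathbf\Pi$ of cost at most $rB_{k-1}$ such that $\mathbf\Pi\mathbf F(x)\xi=0$ for all $x$ and all $\xi\in\ker\mathbf F(x_0)$.

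*Proof:* We may assume $r\ge1$. Choose an $r\times r$ submatrix that is invertible at $x_0$. Let $\mathbf A$ consist of the corresponding columns of $\mathbf F$, and let $\mathbf Z$ be the inverse of the submatrix times the corresponding rows. Then $\mathbf F=\mathbf A\mathbf Z$, and both factors are homogeneous rational functions that are regular at $x_0$.

Let $\mathbf U_a(x)$ and $\mathbf V_a(x)$ be the terms of degree $a$ in the expansions of $\mathbf A(x_0+x)$ and $\mathbf Z(x_0+x)$. Comparing terms of degree $e$ gives
$$\mathbf F=\sum_{a=0}^e\mathbf U_a\mathbf V_{e-a}.$$

Take coordinates in which $x_0=(1,0,\dots,0)$. By homogeneity, the Taylor coefficients of order less than $k$ are linear combinations of those that do not involve the first variable. There are at most $B_{k-1}$ of these. So $\mathbf U_0,\dots,\mathbf U_{k-1}$ are annihilated by a row compression of cost at most $rB_{k-1}$, and $\mathbf V_0,\dots,\mathbf V_{k-1}$ by a column compression of at most the same cost. This proves (a).

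For (b), the row compression alone gives $\mathbf\Pi\mathbf F=\mathbf\Pi\mathbf U_k\mathbf Z(x_0)$. Since $\mathbf A(x_0)$ has full column rank, $\ker\mathbf Z(x_0)=\ker\mathbf F(x_0)$. ■

We now bring in stationarity.

**Theorem 1.** Let $d=2k\ge4$. There is a cumulant matrix with $r=1$ that counts $J$ inputs for every $J\le N_k$. Moreover,
$$N_k\le\Lambda_{2k}(I,L)\le N_k+4B_{k-1}\le\Big(1+\frac{4k}{I}\Big)N_k .$$

*Proof:* Let $u(h)$ list the $N_k$ anchored monomials of degree $k$, and let $v(h)$ list the $N_k$ monomials of degree $k$ with last tap $L-1$. Each entry of $uv^T$ involves both extreme taps, so it is stationary. For $J\le N_k$ generic filters, the vectors $u(h^{(j)})$ are linearly independent, and so are the $v(h^{(j)})$. Thus $\mathbf M=uv^T$ counts $J$ inputs.

For the upper bound, let $\mathbf M$ be any stationary matrix of rank $r$. By Lemma 1(a), at cost at most $2rB_{k-1}$ we obtain $\mathbf M=\mathbf U\mathbf V$, with factors of degree $k$ and inner dimension $r$. Stationarity says that $\mathbf P\mathbf Q=0$, where
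$$\mathbf P(g)=\big(\mathbf U(g,0)\ \ -\mathbf U(0,g)\big),\qquad \mathbf Q(g)=\begin{pmatrix}\mathbf V(g,0)\\ \mathbf V(0,g)\end{pmatrix}.$$
The ranks of $\mathbf P$ and $\mathbf Q$ therefore add up to at most $2r$.

Choose $g_0$ where both ranks are attained, and put $\Gamma=\ker\mathbf P(g_0)\subseteq\mathbb C^r\times\mathbb C^r$. This space contains the columns of $\mathbf Q(g_0)$. Apply Lemma 1(b) to $\mathbf P$ and $\mathbf Q^T$. At a further cost of at most $2rB_{k-1}$ we obtain, for all $g$,
$$\mathbf P(g)\Gamma=0,\qquad \operatorname{im}\mathbf Q(g)\subseteq\Gamma. \tag{6}$$

For a subspace $E\subseteq\mathbb C^r$, let
$$\Gamma(E)=\{\eta:(\xi,\eta)\in\Gamma\text{ for some }\xi\in E\}.$$
The sequence $\mathbb C^r\supseteq\Gamma(\mathbb C^r)\supseteq\Gamma(\Gamma(\mathbb C^r))\supseteq\cdots$, a Wong sequence [14], stabilizes at a subspace $E=\Gamma(E)$. Write $\mathbf U[m]$ and $\mathbf V[m]$ for the matrix coefficients of a monomial $m$.

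For each $\eta\in E$ there is a $\xi\in E$ with $(\xi,\eta)\in\Gamma$. By (6), $\mathbf U[\sigma m]\eta=\mathbf U[m]\xi$ for all $m$ with taps in $[0,L-1)$. Hence $\mathbf U[\sigma m]E\subseteq\mathbf U[m]E$. The coefficient space of $\mathbf UE$ is thus spanned by the spaces $\mathbf U[m]E$ with $m$ anchored. Killing it costs at most $N_k\dim E$.

Now let $\varphi$ be a linear functional that vanishes on $E$. Since $\Gamma(E)=E$, the functional $(\xi,\eta)\mapsto\varphi(\eta)$ on $\Gamma$ vanishes whenever $\xi\in E$. It therefore equals $\psi(\xi)$ for some functional $\psi$ that vanishes on $E$. By (6), $\varphi\mathbf V[\sigma m]=\psi\mathbf V[m]$. As before, all the rows $\varphi\mathbf V$ can be annihilated at cost at most $N_k(r-\dim E)$.

After these two steps, $\mathbf UE=0$ and $\operatorname{im}\mathbf V\subseteq E$, so $\mathbf M=0$. The total cost is at most $r(N_k+4B_{k-1})$. We conclude by (5) and (2). ■

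## 4. CUMULANTS OF ODD ORDER

Let $d=2k+1\ge3$. We first construct a matrix. Like [3, 8], it relies on lags close to the filter length, but now it uses a whole band of them.

**Theorem 2.** There is a constant $\gamma_d>0$ such that, for all $I$ and $L$, some cumulant matrix of order $d$ counts $J$ inputs for every
$$J\le\gamma_d\,(IL)^k\min\{1,\sqrt{I/L}\}.$$

*Proof:* If $L<30$, take $\mathbf M=h_1(L-1)\,vv^T$, where $v$ lists the monomials of degree $k$ in $h(0)$. This matrix is stationary and counts up to $b_k(I)\ge I^k/k!$ inputs, which suffices.

If $L\ge30$, put
$$s=\lfloor L/30\rfloor,\qquad w=6s,\qquad q=\lceil\sqrt{s/I}\,\rceil,\qquad S=6q.$$
Then $S\le w$ and $5w\le L$. Let $\Omega$ be the set of the $\beta=b_{k-1}(Iw)$ monomials of degree $k-1$ with taps in $[2w,3w)$. Index rows and columns by the formal monomials
$$\nu=h_i(-p)\,h_{i'}(L-S+p')\,\omega,\qquad \mu=h_{i''}(t)\,\omega',$$
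where $0\le p,p'<S$, $\ 0\le t<w$, $\ \omega,\omega'\in\Omega$, and the output indices are arbitrary.

Let $\mathbf M_{\nu\mu}=c_{\nu\mu}$. Since $\sigma^u\nu$ vanishes unless $0\le u<S$, we have
$$\mathbf M=\mathbf U\mathbf V,\qquad \mathbf U_{\nu u}=\sigma^u\nu,\quad \mathbf V_{u\mu}=\sigma^u\mu\quad(0\le u<S).$$
Suppose that the $SJ$ columns of the matrices $\mathbf U(h^{(j)})$ are independent, and that the $SJ$ rows of the $\mathbf V(h^{(j)})$ are independent. Then $r=S$ and $\operatorname{rank}\mathbf T=SJ$. Each of the two conditions holds generically once it holds in one example, so we may use a different example for each.

We assign values separately on the head $[0,2w)$, the middle $[2w,4w)$ and the tail $[4w,L)$ of a filter. The factors $\sigma^u\omega$ depend only on the middle, and the other factors do not depend on it. Fix $\beta$ generic middles. For each $u$, the resulting $\beta$ vectors $(\sigma^u\omega)_{\omega\in\Omega}$ are independent.

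*Rows of $\mathbf V$.* Take the heads that have a single nonzero entry $h_i(t_0)=1$, with $t_0<w$ and $t_0\equiv-1\pmod S$. Combine each with all $\beta$ middles. Row $u$ of such a filter is supported on the columns $h_i(t_0-u)\omega'$. These supports are disjoint for distinct $(i,t_0,u)$. This gives $\beta I\lfloor s/q\rfloor$ filters with independent rows.

*Columns of $\mathbf U$.* For each $i,i'$ and each $a$ with $q\le a<2q$, set
$$h_i(0)=h_i(a)=h_{i'}(L-1)=h_{i'}(L-1-a)=1,$$
and set the other entries of head and tail to zero. Again use all $\beta$ middles. Encode the row index $(p,p')$ as $x^py^{p'}$, and put $v=S-1-u$. Column $u$ is supported on the rows with output indices $(i,i')$. There it is the tensor product of $(\sigma^u\omega)_\omega$ with
$$(x^u+x^{u-a})(y^v+y^{v-a}), \tag{7}$$
where negative powers are omitted.

The polynomial (7) has a unique monomial of least degree. That degree is $S-1-2a$ if $u,v\ge a$, and $S-1-a$ otherwise. As $q\le a<2q$, the degree determines both the case and $a$. The exponent of $x$ then determines $u$. In the first case it is $u-a$. In the second it is either $u<2q$ or $u-a\ge S-2a>2q$. Hence the polynomials (7) are independent, and we have $\beta I^2q$ filters with independent columns.

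So $\mathbf M$ counts up to
$$\beta\min\{I^2q,\ I\lfloor s/q\rfloor\}\ \ge\ \tfrac14\,\beta Is\min\{1,\sqrt{I/s}\}$$
inputs. Finally, $L/60\le s\le L$ and $\beta\ge(6Is)^{k-1}/(k-1)!$. ■

We turn to the upper bound. Lemma 1 now gives a sum $\mathbf M=\mathbf U\mathbf P+\mathbf Q\mathbf V$, with $\mathbf U$ and $\mathbf V$ of degree $k$. Shifting a slightly shorter filter gives many such expressions for one and the same matrix. We show that any overlap between the shifts of $\mathbf U$ or $\mathbf V$ can be removed cheaply, and that three expressions with little overlap force a small rank.

From now on $S$ is any integer with $1\le S<L/2$, and
$$\Delta=B_k/S+SI^2B_{k-1}.$$
Let $F$ be a form in a filter of length $\ell>S$. For $0\le j\le S$, define a form $\pi_jF$ in a filter $g$ of length $\ell-S$ by
$$(\pi_jF)(g)=F(\underbrace{0,\dots,0}_{j},\,g,\,\underbrace{0,\dots,0}_{S-j}).$$
The composition $\pi_b\pi_j$ depends only on $b+j$. If $\mathbf M$ is stationary, then $\pi_0\mathbf M=\dots=\pi_S\mathbf M$.

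**Lemma 2.** Let $\mathcal X$ and $\mathcal Z$ be linear spaces of vectors of forms of degree $k$, in filters of length $L-S$ and $L-2S$ respectively. If $\pi_b\mathcal X\subseteq\mathcal Z$ for $0\le b\le S$, then the coefficient space of $\mathcal X$ has dimension at most $(\dim\mathcal X+\dim\mathcal Z)\Delta$.

*Proof:* At most $SIB_{k-1}$ monomials involve one of the last $S$ taps. They contribute at most $\Delta\dim\mathcal X$.

Every other monomial is $\sigma^bm$, where $0\le b<S$, the taps of $m$ lie in $[0,L-2S)$, and the first tap of $m$ is a multiple of $S$. Its coefficient in $F\in\mathcal X$ is the coefficient of $m$ in $\pi_bF\in\mathcal Z$. Since the number of monomials with first tap $t$ does not increase with $t$, there are at most $IB_{k-1}+B_k/S\le\Delta$ such $m$. They contribute at most $\Delta\dim\mathcal Z$. ■

The *overlap* of two matrices of forms with equally many rows is the dimension of the intersection of their column spaces at a generic point.

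**Lemma 3.** Let $\mathbf U(h)$ be a matrix of forms of degree $k$ with $r$ columns, and let $0<\varepsilon\le1$. After a row compression of cost at most $120\,r\Delta/\varepsilon^2$, the following holds. For every matrix $\mathbf X(g)$ of forms of degree $k$ with at most $2r$ columns, the overlap of $\mathbf X$ and $\pi_j\mathbf U$ is at most $\varepsilon r$ for more than half of the indices $j\in\{0,\dots,S\}$.

*Proof:* Let $\mathcal U_j$ be the span of the columns of $\pi_j\mathbf U$ with constant coefficients. Put
$$\Psi=\sum_{j=0}^S\dim\mathcal U_j\le(S+1)r.$$
We show that, if the property fails, a row compression of cost at most $30r\Delta/\varepsilon$ lowers $\Psi$ by at least $\varepsilon r(S+1)/4$. This can happen at most $4/\varepsilon$ times, which proves the lemma. Write $\dim(\mathcal U\mid\mathcal X)=\dim\mathcal U-\dim(\mathcal U\cap\mathcal X)$.

*Step 1.* Suppose that the overlap of $\mathbf X$ and $\pi_j\mathbf U$ exceeds $\varepsilon r$ for at least half of the $j$. For such a $j$ and a generic $g_0$, consider the vectors $\xi$ for which $(\pi_j\mathbf U)(g_0)\xi$ lies in the column space of $\mathbf X(g_0)$. They form a subspace of codimension at most $\dim\mathcal U_j-\varepsilon r$.

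Apply Lemma 1(b) to the matrix $(\mathbf X\ \ \pi_j\mathbf U)$. Afterwards, for all these $\xi$, the vector of forms $(\pi_j\mathbf U)\xi$ is a constant combination of the columns of $\mathbf X$.

We do this for all such $j$ at once, by killing the sum of the subspaces involved. The cost is at most $3r(S+1)B_{k-1}\le6r\Delta$. From here on $\mathbf U$, $\mathbf X$ and $\mathcal U_j$ denote the compressed objects, while $\Psi$ keeps its old value. If $\mathcal X_0$ is the constant span of the columns of $\mathbf X$, then
$$\sum_j\dim(\mathcal U_j\mid\mathcal X_0)\le\Psi-\varepsilon r(S+1)/2.$$

*Step 2.* Put $\theta=\varepsilon(S+1)/8$. Among all spaces of vectors of forms of degree $k$ in $g$, let $\mathcal X$ minimize
$$\Phi(\mathcal X)=\theta\dim\mathcal X+\sum_{j=0}^S\dim(\mathcal U_j\mid\mathcal X).$$
Comparison with $\mathcal X_0$, which has dimension at most $2r$, gives
$$\Phi(\mathcal X)\le\Psi-\varepsilon r(S+1)/4. \tag{8}$$
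In particular, $\dim\mathcal X\le8r/\varepsilon$.

Define $\mathcal U'_{b+j}=\pi_b\mathcal U_j$. Let $\mathcal Z$ be a minimizer, of largest possible dimension, of
$$\Phi'(\mathcal Z)=\theta\dim\mathcal Z+\sum_{i=0}^{2S}\dim(\mathcal U'_i\mid\mathcal Z).$$
Comparison with the zero space gives $\dim\mathcal Z\le16r/\varepsilon$.

*Step 3.* We claim that $\pi_b\mathcal X\subseteq\mathcal Z$ for every $b$. Put
$$\mathcal X^-=\mathcal X\cap\pi_b^{-1}\mathcal Z,\qquad\mathcal Z^+=\mathcal Z+\pi_b\mathcal X,\qquad e=\dim\mathcal X/\mathcal X^-=\dim\mathcal Z^+/\mathcal Z.$$
The inequality $\Phi(\mathcal X)\le\Phi(\mathcal X^-)$ reads
$$\sum_{j=0}^S\dim\frac{\mathcal U_j\cap\mathcal X}{\mathcal U_j\cap\mathcal X^-}\ge\theta e.$$
The map $\pi_b$ embeds the $j$th of these quotients in $(\mathcal U'_{b+j}\cap\mathcal Z^+)/(\mathcal U'_{b+j}\cap\mathcal Z)$. Passing from $\mathcal Z$ to $\mathcal Z^+$ thus lowers the sum in $\Phi'$ by at least $\theta e$, and it raises the first term by exactly $\theta e$. So $\mathcal Z^+$ is also a minimizer. By the choice of $\mathcal Z$ we have $\mathcal Z^+=\mathcal Z$, as claimed.

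By Lemma 2, the coefficient space of $\mathcal X$ can now be killed at cost at most $24r\Delta/\varepsilon$. After this, $\mathcal U_j$ has dimension at most $\dim(\mathcal U_j\mid\mathcal X)$. By (8), $\Psi$ has dropped by the required amount. ■

**Theorem 3.** There is an absolute constant $C$ such that, for all $k,I,L\ge1$,
$$\Lambda_{2k+1}(I,L)\le C\,B_{k-1}\min\{IL,\ I^{3/2}L^{1/2}\}.$$

*Proof:* Lemma 1(a), with $k+1$ in place of $k$, gives $\Lambda_{2k+1}\le2B_k\le2ILB_{k-1}$. This settles the case $L<6I$.

For the other case, we show that a stationary matrix $\mathbf M$ of rank $r$ can be compressed to rank at most $r/2$ at cost at most $C'r\Delta$, with $C'$ absolute.

*Step 1: removing the longest lags.* A second derivative of $\mathbf M$ has rank at most $4r$, as one sees by differentiating the factorization $\mathbf A\mathbf Z$ in the proof of Lemma 1. It has degree $2k-1$. By Lemma 1(a), it can be compressed to zero at cost at most $8rB_{k-1}$.

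Do this for the $2SI^2$ derivatives with respect to $h_i(0)$ and $h_{i'}(t)$ with $t\ge L-2S$. The cost is at most $16r\Delta$. By stationarity, no remaining monomial of $\mathbf M$ has two taps at distance $L-2S$ or more.

Write $h=(x,y,z)$, where $x$ and $z$ are the first and the last $S$ taps. No monomial involves both $x$ and $z$, so
$$\mathbf M(x,y,z)=\mathbf M(x,y,0)+\mathbf M(0,y,z)-\mathbf M(0,y,0).$$
Each term on the right is a value of $\mathbf M^\circ=\pi_0\mathbf M=\dots=\pi_S\mathbf M$. Hence, now and after any further compression,
$$\operatorname{rank}\mathbf M\le3\operatorname{rank}\mathbf M^\circ. \tag{9}$$

*Step 2: choosing three shifts.* At cost at most $2r\Delta$, Lemma 1(a) gives $\mathbf M=\mathbf U\mathbf P+\mathbf Q\mathbf V$. Here $\mathbf U$ and $\mathbf V^T$ have degree $k$ and, after padding with zeros if necessary, $r$ columns. Apply Lemma 3 to both with $\varepsilon=1/48$.

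Take $j_1=0$. Two sets that each contain more than half of the indices have a common element. So we can choose $j_2$, and then $j_3$, such that:

- the overlap of $\pi_{j_2}\mathbf U$ and $\pi_{j_1}\mathbf U$ is at most $\varepsilon r$;
- the overlap of $\pi_{j_3}\mathbf U$ and $(\pi_{j_1}\mathbf U\ \ \pi_{j_2}\mathbf U)$ is at most $\varepsilon r$;
- the same two bounds hold for $\mathbf V^T$.

*Step 3: bounding the rank.* Fix a generic $g$. For $a=1,2,3$, let $E_a$ be the column space of $(\pi_{j_a}\mathbf U)(g)$. The relations $e_1+e_2+e_3=0$ with $e_a\in E_a$ form a space $R$ of dimension at most $2\varepsilon r$. Let $R_a\subseteq E_a$ be its projections. The space $K=R_1+R_2+R_3=R_1+R_2$ has dimension at most $4\varepsilon r$.

Modulo $K$, the spaces $E_1,E_2,E_3$ are independent. Indeed, if $\sum e_a=\sum f_a$ with $e_a\in E_a$ and $f_a\in R_a$, then $(e_a-f_a)_a\in R$, so every $e_a$ lies in $R_a$. In the same way, the row spaces of the $(\pi_{j_a}\mathbf V)(g)$ are independent modulo a space $K'$ of dimension at most $4\varepsilon r$.

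Reduce $\mathbf M^\circ(g)$ modulo $K$ and $K'$, and choose bases adapted to these independent spaces. The rows and the columns then split into blocks $1,2,3$ and a complementary block $0$. For each $a$ we have
$$\mathbf M^\circ=(\pi_{j_a}\mathbf U)(\pi_{j_a}\mathbf P)+(\pi_{j_a}\mathbf Q)(\pi_{j_a}\mathbf V).$$
So a nonzero block must lie in block row $a$ or block column $a$. No block can do so for all three values of $a$. The reduced matrix is therefore zero, and $\operatorname{rank}\mathbf M^\circ\le8\varepsilon r$. By (9), $\operatorname{rank}\mathbf M\le r/2$.

Repeating Steps 1–3 compresses $\mathbf M$ to zero at total cost at most $2C'r\Delta$. By (5), $\Lambda_{2k+1}\le2C'\Delta$. For $L\ge6I$, take $S=\lfloor\sqrt{L/I}\rfloor$. Then $1\le S<L/2$, and $B_k\le ILB_{k-1}$ gives $\Delta\le3I^{3/2}L^{1/2}B_{k-1}$. ■

**Remark 1.** Step 3 of Lemma 3 uses the standard monotonicity of minimizers of submodular functions. The lemma is related to work on almost invariant subspaces [10]. The final block argument is the simplest case of the sunflower principle for tensor decompositions [9]. The essential feature here is that every cost is linear in $r$, so that the bound does not depend on the size of the matrix.

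## 5. THE BLIND IDENTIFICATION PROBLEM

Theorems 1–3, together with (2) and $n^k/k!\le B_k\le n^k$, give the announced result.

**Theorem 4.** For every $d\ge3$ and all $I,L\ge1$, both $\Lambda_d(I,L)$ and the largest number of inputs counted by a cumulant matrix of order $d$ equal
$$\min\Big\{\frac{(IL)^{d/2}}{L},\ (IL)^{\lfloor d/2\rfloor}\Big\},$$
up to positive factors depending only on $d$.

For $d=4$, Theorem 1 reads
$$I^2L-\tfrac12I(I-1)\ \le\ \Lambda_4(I,L)\ \le\ I^2L-\tfrac12I(I-1)+4IL.$$
The matrix that attains the lower bound is, apart from repeated rows and columns, a square unfolding of the tensor in [3]. The lags left out there make up almost all cumulants when $L$ is large. They may improve accuracy, but they raise the number of countable inputs by at most $4IL$. The bound applies to every algorithm that needs $\operatorname{rank}\mathbf T=Jr$ for some cumulant matrix, whatever it does afterwards.

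For $d=3$ and $I=1$, the limit is of order $\sqrt L$. The forms (1) are then the third-order autocorrelations used in multi-target detection. In the experiments of [1], least-squares fitting recovered up to about $\sqrt L$ signals, although the parameter count allows about $L/2$. Theorem 4 proves that the same order is the limit for linear matrix methods.

**Remark 2.** In this last case the true limit is polynomially smaller than the cactus barrier [2] obtained from finite subschemes of the projective space of filters. A subscheme of length $\ell$ lies in the projectivization of an $\ell$-dimensional subspace. The cumulant vectors spanned by such schemes therefore form a family of dimension at most $\ell L+b_3(\ell)$. This reaches $N_3=L(L+1)/2$ only when $\ell$ is at least of order $L^{2/3}$.

**Remark 3.** A matrix may also combine cumulants of orders $3,\dots,d$. Let $r$ be its maximal rank for a single input with arbitrary cumulants. The part of each order then has rank at most $r$, so $\operatorname{rank}\mathbf T\le r\sum_{e=3}^d\Lambda_e$. The order of magnitude in Theorem 4 is unchanged.

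These results concern matrices that are linear in the cumulants and are used through (4). They do not exclude nonlinear constructions such as those of [5], and they are not bounds on identifiability itself. The lower bounds concern counting the inputs; we give no new algorithm for recovering the filters. We have not determined the best constants for odd $d$, nor whether $\Lambda_{2k}=N_k$ exactly.

## 6. CONCLUSION

For every cumulant order $d\ge3$, we have determined, up to constants depending on $d$, how many inputs of an MA system can be counted by a matrix that is linear in the cumulants. For order $2k$ the limit is the number $N_k$ of distinct cumulants of order $k$, within a factor $1+4k/I$. For odd orders, a band of about $\sqrt{L/I}$ extreme lags is optimal up to a constant when $L\geq I$. In particular, going substantially beyond $I^2L$ inputs with fourth-order statistics requires a method that does not start from a matrix of this kind.
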